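# Multi-Round Allocation with Stochastic Arrivals: A Short Proof of a Corrected Error Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main guarantee of Pan et al. (2026) for budgeted network recruitment, which bounds the loss of a surrogate-based planner by a frontier error, a population error and a heterogeneity term. The guarantee is false for the planner as they define it, so it cannot be proved as stated. We give two independent counterexamples, one with two individuals and three vouchers. Each points to one change in the planner. With both changes, we prove their inequality for every instance, with smaller constants and against all policies. The proof consists of one telescoping sum and a count of the budget. It also gives a corrected bound for the unchanged planner. We do not know whether the changed planner can be implemented in polynomial time.

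## 1. Introduction

In peer-referral recruitment, an agency hands out a limited stock of vouchers over several rounds. The people recruited in one round become the recruiters of the next. Pan et al. (2026) model this as a stochastic control problem. Their planner allocates greedily within each round, and it chooses how much to spend from a table in which every future recruit behaves like the population average.

**The guarantee in question.** Their Theorem 7.2 states that, with budget $r$ and discount factor $\gamma$, the loss of this planner against the best greedy policy satisfies

$$
\text{loss}\;\le\;2(1+\gamma)r\,\delta+\frac{2\gamma r}{1-\gamma}\,\varepsilon+\frac{2\gamma r^2}{1-\gamma}\,\eta. \tag{1}
$$

Here $\delta$ is the estimation error on the current recruiters, $\varepsilon$ is the error in the population model, and $\eta$ is the heterogeneity of the population. Section 3 gives the definitions.

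**Our approach.** The published argument uses five lemmas, a separate single-round error bound and two contraction arguments. We compare each policy directly with the planner's own table, along the trajectory of that policy. The error due to one recruit is weighted by the budget left when that recruit arrives. Every recruit costs a voucher, so these weights sum to at most $\binom r2$.

**Our contributions.** We do not prove Theorem 7.2 as stated, because it is false. We prove the following.

1. Inequality (1) fails with $\varepsilon=\eta=0$, because greedy allocation is unstable (Proposition 5.1).
2. It also fails with $\delta=\eta=0$, because the averaged table is sensitive to rare outliers (Proposition 5.2).
3. It holds with no extra hypothesis, and without the factors $1+\gamma$ and $1/(1-\gamma)$, if the planner allocates by lookahead and builds its table from a sampled distribution (Theorem 5.4).
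4. The unchanged planner satisfies a bound with an explicit instability term and a population term of order $r^2\varepsilon$ (Corollary 5.5).

Appendix A proves the positive results, and Appendix B verifies the counterexamples. Neither uses any result of Pan et al.

## 2. Related work

**Adaptive recruitment.** The model, the surrogate table and the three error measures are due to Pan et al. (2026). Kong et al. (2026) allow recruits to depend on their referrers, and they use a learned continuation value to guide allocation within a round. Our lookahead rule uses the table in the same way. Neoh et al. (2026) study one round with privately known referral distributions. We know of no other proof or correction of Theorem 7.2.

**Approximate dynamic programming.** Loss bounds for lookahead policies are classical (Williams & Baird, 1993; Singh & Yee, 1994). So is the control of model error by total variation (Kearns & Singh, 2002). Our telescoping identity is a standard form of the performance difference lemma (Kakade & Langford, 2002). Applying it to both the planner and the benchmark follows Xie & Jiang (2020, Lemma 1 and Theorem 2). The step specific to recruitment is the budget count that sums the residuals.

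**Planning with a sampled model.** Acting on one sampled model goes back to Thompson (1933). Simchowitz et al. (2021) bound the sensitivity of such methods to total variation error in the prior. We combine sampling with the folklore fact that a random point is, in expectation, a 2-approximate median of its distribution. In our setting, sampling serves to limit the influence of outliers.

## 3. Model and Problem Formulation

**Notation.** We write $\|\alpha-\beta\|=\sup_E|\alpha(E)-\beta(E)|$ for total variation distance, and we use two standard facts about it.

- **(T1)** If $0\le f\le M$, then $|\mathbb E_\alpha f-\mathbb E_\beta f|\le M\|\alpha-\beta\|$.
- **(T2)** The distance between two product measures is at most the sum of the distances between their factors.

A *frontier* is a tuple $\mathbf A=(\mathcal A_1,\dots,\mathcal A_m)$ of distributions on $\mathbb N$. For frontiers of equal size, let $d(\mathbf A,\mathbf B)=\sum_i\|\mathcal A_i-\mathcal B_i\|$. The frontier consisting of $m$ copies of $\mu$ is written $\mu^m$.

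**State, actions, and rewards.** With budget $x$ and frontier $\mathbf A$, a policy chooses a round budget $s\in\{0,\dots,x\}$ and an allocation $\mathbf k\in\mathbb N^m$ with $\sum_i k_i\le s$. Independent capacities $X_i\sim\mathcal A_i$ are then drawn, and the reward is

$$N=\sum_i\min\{k_i,X_i\}.$$

The budget becomes $x-s$. The next frontier consists of $N$ independent draws from a population $\mathcal P$, which is a distribution over distributions. The process ends when the budget is zero or the frontier is empty.

**Objective.** Fix an initial budget $r\ge1$, an initial frontier $\mathbf D$ and $\gamma\in(0,1)$. The value $V^\pi$ of a policy is its expected total reward, with round $t$ weighted by $\gamma^{t-1}$.

**Errors.** The planner is given estimates $\widehat{\mathbf D}$ and $\widehat{\mathcal P}$. With $\bar{\mathcal D}=\mathbb E_{\mathcal D\sim\mathcal P}[\mathcal D]$, put

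$$
\delta=d(\mathbf D,\widehat{\mathbf D}),\qquad
\varepsilon=\|\mathcal P-\widehat{\mathcal P}\|,\qquad
\eta=\mathbb E_{\mathcal D\sim\mathcal P}\|\mathcal D-\bar{\mathcal D}\|.
$$

## 4. Population-Level Surrogate Planners

### 4.1. The surrogate table

A planner is specified by a *reference distribution* $\mu$ on $\mathbb N$ and an *allocation rule* $\mathbf k_{x,s}(\mathbf A)$. Set $U(x,0)=U(0,m)=0$ and define

$$
\begin{aligned}
Q_{x,s}(\mathbf k;\mathbf A)&=\mathbb E_{X\sim\mathbf A}\big[N+\gamma\,U(x-s,N)\big],\\
F_{x,s}(\mathbf A)&=Q_{x,s}(\mathbf k_{x,s}(\mathbf A);\mathbf A),\\
U(x,m)&=\max_{0\le s\le x}F_{x,s}(\mu^m).
\end{aligned}
$$

Since $s=0$ forces $N=0$, this is a recursion on $x$. Since $N\le s$, induction gives $0\le U(x,m)\le x$.

With budget $x$ and a view $\mathbf A$ of the frontier, the planner chooses $s$ to maximize $F_{x,s}(\mathbf A)$ and plays $\mathbf k_{x,s}(\mathbf A)$. Its first view is $\widehat{\mathbf D}$.

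Theorem 7.2 specifies only the first decision and has no term for later estimation errors. We therefore allow two choices for each later view: the true frontier, or $\mu^m$, where $m$ is the frontier size. The second choice needs no information about individual recruits. All our results hold for both. We write $V^{\rm plan}$ for the planner's value in the true process.

### 4.2. Two allocation rules

**Greedy rule.** Assign $s$ vouchers one at a time, each to an individual maximizing $\Pr(X_i\ge k_i+1)$. Fix any way of breaking ties that spreads vouchers evenly when all the distributions coincide. A *greedy policy* applies this rule to the true frontier in every round, with any choice of round budgets.

The planner of Pan et al. uses the greedy rule and the mean reference $\mu=\mathbb E_{\mathcal D\sim\widehat{\mathcal P}}[\mathcal D]$. In that case $U$ is their table $U_{\widehat{\mathcal P}}$, and the first round budget is given by their Eq. (7).

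**Lookahead rule.** Choose $\mathbf k_{x,s}(\mathbf A)$ to maximize $Q_{x,s}(\mathbf k;\mathbf A)$ over all $\mathbf k$ with $\sum_i k_i\le s$.

### 4.3. Instability of an allocation rule

Let $\sigma_x(\mathbf A,\mathbf B)$ be the most that either frontier gains by adopting the other's allocation:

$$
\sigma_x(\mathbf A,\mathbf B)=\max_{0\le s\le x}\max\Big\{Q_{x,s}(\mathbf k_{x,s}(\mathbf B);\mathbf A)-F_{x,s}(\mathbf A),\;\;Q_{x,s}(\mathbf k_{x,s}(\mathbf A);\mathbf B)-F_{x,s}(\mathbf B)\Big\}.
$$

Taking $s=0$ shows that this is nonnegative. The *instability* $\sigma$ is the largest of $\sigma_r(\mathbf D,\widehat{\mathbf D})$ and the numbers

$$\mathbb E_{\mathbf A\sim\mathcal P^{\otimes m}}\,\sigma_x(\mathbf A,\mu^m),\qquad x,m\ge1,\quad x+m\le r.$$

For the lookahead rule, $\sigma=0$ always. For the greedy rule, $\sigma=0$ if greedy allocations maximize $Q$. It also vanishes if $\mathcal P$ is a point mass and $\mathbf D$ and $\widehat{\mathbf D}$ have the same greedy allocations.

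## 5. Robustness Analysis

### 5.1. Two counterexamples

Both examples hold for all tie-breaking choices, and however the planner continues after its first decision.

**Proposition 5.1 (Greedy allocation is unstable).** *Let $r=3$ and $\gamma=0.9$. For each $\tau\in(0,1/2)$ there is an instance with two individuals, $\delta=2\tau$ and $\varepsilon=\eta=0$, on which the planner of Pan et al. loses at least $0.175$ against a greedy policy.*

At $\tau=0.001$, the right side of (1) is $0.0228$. This disproves Theorem 7.2. Letting $\tau\to0$ shows that no other coefficients depending only on $r$ and $\gamma$ would make it true.

**Proposition 5.2 (The mean reference is sensitive to outliers).** *Let $\gamma=1/2$ and $r=K^3$, with $K\to\infty$ through the integers. Suppose that $\varepsilon\to0$ and $K\varepsilon\to\infty$. There are instances with population error $\varepsilon$ and $\delta=\eta=\sigma=0$ on which the planner with the mean reference loses at least $r/32-o(r)$ against a greedy policy. This holds under either allocation rule.*

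Here the right side of (1) is $2r\varepsilon=o(r)$. Changing the allocation rule alone therefore does not restore (1).

**Where the published argument fails.** Three steps in the appendix of Pan et al. are invalid.

- The frontier-error lemma treats greedy allocation as maximizing the expected continuation value. It is only guaranteed to maximize $\mathbb E N$, a distinction their footnote 2 makes for the Bellman equation.
- The population-error lemma applies data processing as though a frontier involved one draw from the population. A frontier of size $m$ involves $m$ draws.
- The reduction to a one-step gap bounds the planner's value from above, where a lower bound is needed.

### 5.2. Multi-round error decomposition

All our positive results come from one estimate. Let $\rho(\mu)=\mathbb E_{\mathcal D\sim\mathcal P}\|\mathcal D-\mu\|$.

**Proposition 5.3 (Error for a fixed reference).** *Fix any $\mu$. Suppose either that the planner uses the lookahead rule and $\pi$ is any policy, or that it uses the greedy rule and $\pi$ is any greedy policy. Then*

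$$
V^\pi-V^{\rm plan}\le 2r\delta+\gamma r\min\{2,\,(r-1)\rho(\mu)\}+\frac{2\sigma}{1-\gamma}.
$$

**Theorem 5.4 (Multi-round error decomposition).** *Draw one reference $\mu\sim\widehat{\mathcal P}$ and run the planner with the lookahead rule. For every instance and every policy $\pi$,*

$$
V^\pi-\mathbb E_\mu V^{\rm plan}\le 2r\,\delta+2\gamma r\,\varepsilon+2\gamma r(r-1)\,\eta.
$$

*In particular, this randomized planner satisfies (1).*

**Corollary 5.5 (The unchanged planner).** *For the planner of Pan et al. and every greedy policy $\pi$,*

$$
V^\pi-V^{\rm plan}\le 2r\,\delta+\gamma r(r-1)(\varepsilon+\eta)+\frac{2\sigma}{1-\gamma}.
$$

*In particular, (1) holds if $\sigma=0$ and either $\varepsilon\le\eta$ or $(1-\gamma)(r-1)\le2$.*

**Interpretation of the bounds.** Averaging spreads the erroneous part of $\widehat{\mathcal P}$ over every recruit in the table, so the analysis pays for $\varepsilon$ once per recruit. Sampling exposes the planner to that part only once. This accounts for the difference between $r^2\varepsilon$ and $r\varepsilon$.

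**On the dependence on $r$.** Corollary 5.5 departs from (1) in two ways. Proposition 5.1 shows that some additional term is necessary. Proposition 5.2, with $K\varepsilon$ growing slowly, shows that the coefficient of $\varepsilon$ cannot be $o(r^{4/3})$, even when $\sigma=0$. We do not claim that the order $r^2$ is optimal.

## 6. Conclusion and discussion

The inequality proposed by Pan et al. has a short proof once the planner allocates by lookahead and samples its reference distribution. For their original planner the inequality is false, and Corollary 5.5 replaces it. Our counterexamples do not affect their theorems on single-round optimality or on computing the table, and they say nothing against the reported experiments.

Two questions remain. The lookahead rule searches over all allocations, and we do not know whether a polynomial-time planner can satisfy (1). For the mean reference and $\gamma=1/2$, the best exponent of $r$ in the population term lies between $4/3$ and $2$.

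## A. Multi-round decomposition

For Theorem 5.4 alone, every $\sigma$ below may be read as zero.

**Proof of Proposition 5.3.** The integrand defining $Q_{x,s}$ lies in $[0,x]$. By (T1) and (T2),

$$
|Q_{x,s}(\mathbf k;\mathbf A)-Q_{x,s}(\mathbf k;\mathbf B)|\le x\,d(\mathbf A,\mathbf B). \tag{2}
$$

Applying (2) to $\mathbf k_{x,s}(\mathbf A)$ and to $\mathbf k_{x,s}(\mathbf B)$, and using the definition of $\sigma_x$, gives

$$
|F_{x,s}(\mathbf A)-F_{x,s}(\mathbf B)|\le x\,d(\mathbf A,\mathbf B)+\sigma_x(\mathbf A,\mathbf B). \tag{3}
$$

*Telescoping.* Run any policy in the true process. In round $t$, let $r_t$ be the budget, $\mathbf D^t$ the frontier, $n_t$ its size and $(s_t,\mathbf k_t)$ the action. Put

$$Q_t=Q_{r_t,s_t}(\mathbf k_t;\mathbf D^t),\qquad U_t=U(r_t,n_t).$$

After termination, pad the trajectory with zero actions, so that $Q_t=U_t=0$. The reward in round $t$ is $n_{t+1}$, and $\mathbb E n_{t+1}=\mathbb E Q_t-\gamma\,\mathbb E U_{t+1}$. The value of the policy is therefore

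$$
V=\mathbb E Q_1+T,\qquad\text{where } T=\sum_{t\ge2}\gamma^{t-1}\,\mathbb E[Q_t-U_t]. \tag{4}
$$

Moreover, $T=\gamma\,\mathbb E\big[\sum_{t\ge2}\gamma^{t-2}n_{t+1}-U_2\big]$. Both terms in the bracket lie in $[0,r]$, so $|T|\le\gamma r$.

*The first round.* Under either hypothesis, $\pi$ satisfies $Q_t\le F_{r_t,s_t}(\mathbf D^t)$ in every round. Let $\hat s$ be the planner's first round budget. By (3), the choice of $\hat s$, and (2),

$$
\mathbb E Q_1^\pi\le\max_sF_{r,s}(\mathbf D)\le F_{r,\hat s}(\widehat{\mathbf D})+r\delta+\sigma\le Q_1^{\rm plan}+2r\delta+2\sigma. \tag{5}
$$

(The last step has a spare $\sigma$. Using (3) there also covers a planner that allocates its first $\hat s$ vouchers according to the true frontier.)

*Later rounds.* For $t\ge2$, let

$$e_t=r_t\,d(\mathbf D^t,\mu^{n_t})+\sigma_{r_t}(\mathbf D^t,\mu^{n_t}),$$

with $e_t=0$ after termination. By (3), $\max_sF_{r_t,s}(\mathbf D^t)$ is within $e_t$ of $U_t$. Hence $Q_t-U_t\le e_t$ along the trajectory of $\pi$, and $Q_t-U_t\ge-e_t$ along that of the planner. If the planner's view is $\mu^{n_t}$, the latter inequality follows directly from (2).

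Given $(r_t,n_t)$, the members of $\mathbf D^t$ are independent draws from $\mathcal P$. So, under any policy,

$$\mathbb E e_t\le\rho(\mu)\,\mathbb E[r_tn_t]+\sigma.$$

Every recruit costs a voucher, so $n_t\le r_{t-1}-r_t$. On every trajectory,

$$
\sum_{t\ge2}r_tn_t\;\le\;\sum_{t\ge2}\ \sum_{j=r_t}^{r_{t-1}-1}j\;\le\;\binom r2.
$$

Together with $|T|\le\gamma r$, this shows that each of $T^\pi$ and $-T^{\rm plan}$ is at most

$$
\gamma\min\Big\{r,\ \binom r2\rho(\mu)\Big\}+\frac{\gamma\sigma}{1-\gamma}.
$$

Substituting these two bounds and (5) into (4) proves the proposition. ∎

**Proof of Theorem 5.4.** Here $\sigma=0$. The function $h(\mu)=\min\{2,(r-1)\rho(\mu)\}$ takes values in $[0,2]$. By (T1) and the triangle inequality through $\bar{\mathcal D}$,

$$
\mathbb E_{\mu\sim\widehat{\mathcal P}}\,h(\mu)
\le2\varepsilon+(r-1)\,\mathbb E_{(\mathcal D,\mu)\sim\mathcal P^{\otimes2}}\|\mathcal D-\mu\|
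\le2\varepsilon+2(r-1)\eta.
$$

Now average Proposition 5.3 over $\mu\sim\widehat{\mathcal P}$. ∎

**Proof of Corollary 5.5.** For each $E\subseteq\mathbb N$, apply (T1) to the function $\mathcal D\mapsto\mathcal D(E)$. This gives $\|\bar{\mathcal D}-\mu\|\le\varepsilon$ for the mean reference, so $\rho(\mu)\le\eta+\varepsilon$. Proposition 5.3 gives the bound, and the last assertion follows by comparing coefficients with (1). ∎

## B. Deferred Proofs

**Proof of Proposition 5.1.** Let $\mathcal P=\widehat{\mathcal P}$ be concentrated on the distribution $X\equiv3$. Then $\varepsilon=\eta=0$, and $U(x,m)=x$ for $x\le3$ and $m\ge1$. Take the following frontier and estimates, for which $\delta=2\tau$.

| Distribution | $\Pr(X=0)$ | $\Pr(X=1)$ | $\Pr(X=3)$ |
|---|---|---|---|
| $\mathcal D_1=\mathcal D_2=\widehat{\mathcal D}_2$ | $1/2$ | $\tau$ | $1/2-\tau$ |
| $\widehat{\mathcal D}_1$ | $1/2-\tau$ | $0$ | $1/2+\tau$ |

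Under the estimates, the greedy rule gives every voucher to individual 1. Hence $F_{3,0}(\widehat{\mathbf D})=0$ and

$$F_{3,s}(\widehat{\mathbf D})=\big(\tfrac12+\tau\big)\big(s+\gamma(3-s)\big),\qquad s=1,2,3.$$

The unique maximizer is $s=3$, so the planner spends everything at once. Each voucher succeeds with true probability at most $1/2$. However the three vouchers are allocated, the planner's value is at most $1.5$.

Under the true distributions, the greedy allocation of two vouchers is $(1,1)$. It yields one recruit in expectation, and at least one recruit with probability $3/4$. In that event the last voucher succeeds in round two. This greedy policy has value $1+\frac34\gamma=1.675$. ∎

One may also require the frontier distributions to lie in the support of the population. To arrange this, give mass $\tau$ to each row of the table in $\mathcal P=\widehat{\mathcal P}$. Since $U(x,m)\le x$, the planner still chooses $s=3$. Both $\eta$ and the change in the benchmark's value are $O(\tau)$, so (1) still fails for small $\tau$.

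**Proof of Proposition 5.2.** Put $m=\lceil\sqrt{K/\varepsilon}\,\rceil$. Then $m=o(K)$ and $\varepsilon m\to\infty$. In particular, $mK^2=o(r)$.

Let $\mathcal P$ be concentrated on $X\equiv K$, and obtain $\widehat{\mathcal P}$ by moving mass $\varepsilon$ to $X\equiv r$. The mean reference gives capacity $r$ with probability $\varepsilon$ and capacity $K$ otherwise. The initial frontier is one individual whose distribution is known exactly: capacity $r$ with probability $1/4$ and capacity $m$ otherwise. Thus $\delta=\eta=0$, and $\sigma=0$ by Section 4.3.

*An upper bound on every score.* Under the reference, $j\le m$ individuals holding at most $x$ vouchers yield at most $mK+\varepsilon x$ recruits in expectation. So $U(x,j)\le mK+\varepsilon x+x/2$. It follows that, uniformly in $s$,

$$
F_{r,s}(\mathbf D)\le\frac14\Big(s+\frac{r-s}2\Big)+\frac34\cdot\frac{r-s}4+o(r)=\frac{5r-s}{16}+o(r). \tag{6}
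$$

*A lower bound on one score.* Under either rule, $U(x,j)$ is at least the $Q$-value of any even allocation on $\mu^j$. Every capacity is at least $K$, so $U(x,j)=x$ whenever $j\ge K^2$ and $x\le r$.

Let $x_0=r-K^2$. Giving $K^2$ vouchers to each of $m$ individuals produces at least $K^2$ recruits with probability at least $1-(1-\varepsilon)^m=1-o(1)$. Hence

$$U(x_0,m)\ge\tfrac12\,(1-o(1))\,(x_0-mK^2)=\tfrac r2-o(r),$$

and therefore

$$F_{r,K^2}(\mathbf D)\ge\tfrac12\Big(\tfrac14U(x_0,K^2)+\tfrac34U(x_0,m)\Big)\ge\tfrac{5r}{16}-o(r).$$

Comparing with (6), every maximizing round budget satisfies $\hat s=o(r)$.

*The true value.* The first round yields at most $\hat s$ recruits. If the initial individual has capacity $r$, later rounds contribute at most $r/2$. Otherwise, rounds two and three yield at most $mK$ and $mK^2$ recruits, and all subsequent rounds contribute at most $\gamma^3r=r/8$. Under any continuation, then,

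$$
V^{\rm plan}\le\hat s+\frac14\cdot\frac r2+\frac34\Big(mK+mK^2+\frac r8\Big)=\frac{7r}{32}+o(r).
$$

The greedy policy that spends everything in round one earns at least $r/4$. The loss is at least $r/32-o(r)$. ∎
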